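# WORST-CASE TOLERANCE TO SERIAL CORRELATION IN SELECTING THE NUMBER OF CHANGE-POINTS VIA SAMPLE-SPLITTING

Claude

*Autonomous unpublished manuscript*

Cross-validation between the odd and even observations consistently selects the number of change-points when the errors are independent. We determine how much serial correlation it tolerates when the error distribution is unknown, for least-squares segmentation with a fixed number of well-separated mean changes of fixed size. For first-order autoregressive errors with coefficient $\phi\ge0$, the procedure is consistent for every sub-Gaussian innovation law if $\phi<\rho_*=0.1734\ldots$, a root of $2\rho^3+\rho^2-6\rho+1$. The largest candidate model may have any size $o(n)$. If $\phi>\rho_*$, there is a five-point innovation law under which it overfits with probability tending to one. The tail condition cannot be weakened: there are laws with tails arbitrarily close to sub-Gaussian for which every $\phi>0$ causes inconsistency. We also construct, for each $k$, stationary finitely dependent errors that make the procedure fail although any $k$ of them are independent standard normal variables.

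*MSC2020 subject classifications.* Primary 62M10; secondary 60F10.

*Key words and phrases.* Cross-validation, Erdős–Rényi law, linear process, multiple change-point model, selection consistency, sub-Gaussian distribution.

## 1. Introduction.

A penalized criterion for the number of change-points has to be matched to the noise. Its proper size depends on both the tails and the dependence of the errors, which are seldom known. Penalized methods that allow for dependence can be found in Lavielle and Moulines (2000), Chakar et al. (2017) and Cho and Fryzlewicz (2024).

Cross-validation (CV), used for segmentation by Arlot and Celisse (2011), needs no penalty. Zou, Wang and Li (2020) proposed CV with order-preserved sample-splitting (COPSS), which segments the odd observations, validates on the even ones, and then exchanges the two halves. They established selection consistency for independent errors under a moment condition, so the method adapts to an unknown error law. They also noted that serial correlation makes the two halves resemble each other, and left the theory for that case open. Pein and Shah (2025) showed that very large jumps can mislead the criterion and proved consistency of a modified version, again under independence. Qian et al. (2024) treat out-of-sample losses for dependent data, but keep an explicit penalty. In kernel regression, the effect of dependence on CV has long been described through the autocovariances (Chu and Marron (1991), Hart (1991)).

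This article asks how much dependence COPSS can tolerate while still adapting to the error law. The autocovariances do not determine whether it is consistent. Two redundant change-points isolate a short stretch on which the training noise has a large deviation. The question is how much of that deviation reappears in the validation half, and this depends on the whole innovation law. We express this fraction as a derivative of a sub-Gaussian norm and then maximize it over all laws. For first-order autoregressive, or AR(1), errors, a normal approximation suggests that coefficients up to $2-\sqrt3\approx0.268$ are harmless. The actual limit over sub-Gaussian innovations is $0.1734\ldots$, and it drops to zero once slightly heavier tails are admitted.

Section 2 describes the model and the criterion. Section 3 identifies the penalty implicit in CV and derives the sharp limit. Section 4 gives two counterexamples, concerning tails and linearity. Section 5 concludes, and all proofs are in the Appendix.

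*Notation.* A set $S\subset\{1,\ldots,T-1\}$ cuts $\{1,\ldots,T\}$ into intervals $(a,b]$, called cells. The orthogonal projection $P_S$ replaces a vector in $\mathbb R^T$ by its averages over the cells. For a centered random variable $Z$, put
$$
\psi_Z(\theta)=\log \mathrm E\exp(\theta Z),\qquad s^2(Z)=\sup_{\theta\ne0}2\psi_Z(\theta)/\theta^2 .
$$
We call $Z$ sub-Gaussian if $s(Z)<\infty$. On such variables $s$ is a norm (Buldygin and Kozachenko (2000)). The letters $c$ and $C$ denote positive constants that do not depend on the sample size.

## 2. Model and selection criterion.

### 2.1. *Model.*

We observe
$$
X_i=\mu_i+\varepsilon_i,\qquad i=1,\ldots,n=2T,
$$
where $\mu_i$ is constant on the segments $(\tau_j^*,\tau_{j+1}^*]$ and $0=\tau_0^*<\cdots<\tau_{K+1}^*=n$.

**ASSUMPTION 1 (Signal).** The number $K\ge0$ and the segment means do not depend on $n$. Adjacent means differ, and every segment has length at least $cn$.

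**ASSUMPTION 2 (Linear noise).** The errors are $\varepsilon_i=\sum_{k\ge0}a_ke_{i-k}$ with $\sum_k k|a_k|<\infty$. The innovations $e_i$ are independent copies of a nondegenerate centered variable $e$ with $\mathrm Ee^{10}<\infty$. The sums $A_0=\sum_ka_{2k}$ and $A_1=\sum_ka_{2k+1}$ are not both zero. Neither the filter $(a_k)$ nor the law of $e$ depends on $n$.

**ASSUMPTION 3 (Tails).** Either (a) $e$ is sub-Gaussian and all $a_k\ge0$, or (b) $e$ is bounded.

The filter will matter only through
$$
\rho=\begin{cases}A_1/A_0&\text{if }|A_1|\le|A_0|,\\ A_0/A_1&\text{otherwise.}\end{cases}
$$
If $f$ is the spectral density of the errors, then $f(0)/f(\pi)=(1+\rho)^2/(1-\rho)^2$. For the stationary AR(1) process $\varepsilon_i=\phi\varepsilon_{i-1}+e_i$, we have $\rho=\phi$.

### 2.2. *Criterion.*

Let $O=(X_{2t-1})_{t\le T}$ and $E=(X_{2t})_{t\le T}$. Let $\widehat{\mathcal T}_L^O$ minimize $\|O-P_SO\|^2$ over $|S|=L$, with ties resolved using $O$ alone. Define $\widehat{\mathcal T}_L^E$ likewise. This is the optimal partitioning algorithm in the terminology of Zou, Wang and Li (2020). The COPSS criterion is
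$$
\mathrm{CV}(L)=\|E-P_{\widehat{\mathcal T}_L^O}O\|^2+\|O-P_{\widehat{\mathcal T}_L^E}E\|^2,
$$
and $\widehat K$ is any minimizer over $0\le L\le K^{\mathrm U}$. The bound $K^{\mathrm U}<T$ may depend on $n$. The procedure is consistent if $\Pr(\widehat K=K)\to1$.

## 3. Cross-validation under linear dependence.

### 3.1. *The implicit penalty.*

Let $e'$ be an independent copy of $e$. Long sums of the odd and even errors behave like sums of independent copies of the exchangeable pair
$$
U=A_0e+A_1e',\qquad V=A_1e+A_0e'.
$$
One measure of the noise shared by the two halves is
$$
r=\mathrm{Corr}(U,V)=\frac{2\rho}{1+\rho^2}.
$$
For sub-Gaussian $e$ we need a second measure. The function $v(u)=s^2(U+uV)$ is convex, and we use its one-sided derivatives to define
$$
\kappa_\pm=\frac{v'(0\pm)}{2v(0)}.
$$
If $s^2$ were replaced by the variance, this formula would give $r$. Finally, let
$$
\ell_1=2\log\log n,\qquad \ell_q=2\lfloor q/2\rfloor\log(n/q)\quad(q\ge2).
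$$

**THEOREM 1.** *Suppose that Assumptions 1–2 hold.*

(i) *With probability tending to one, $\mathrm{CV}(L)>\mathrm{CV}(K)$ for all $L<K$. Moreover,*
$$
\mathrm{CV}(K+1)-\mathrm{CV}(K)=\{2\,\mathrm{Var}(U)(1-2r)+o_p(1)\}\ell_1 .
$$

(ii) *If Assumption 3 also holds and $K^{\mathrm U}=o(n)$, then uniformly in $2\le q\le K^{\mathrm U}-K$,*
$$
\mathrm{CV}(K+q)-\mathrm{CV}(K)\ge\{2v(0)(1-2\kappa_+)-o_p(1)\}\ell_q .
$$
*If $e$ is bounded, then uniformly in the same range,*
$$
\mathrm{CV}(K+q)-\mathrm{CV}(K)\le\{2v(0)(1-2\kappa_-)+o_p(1)\}\ell_q .
$$

*Consequently, COPSS is consistent if Assumption 3 holds, $K\le K^{\mathrm U}=o(n)$ and $\max(r,\kappa_+)<1/2$. For any $K^{\mathrm U}\ge K+2$, we have $\Pr(\widehat K>K)\to1$ if $r>1/2$, or if $e$ is bounded and $\kappa_->1/2$.*

Thus a single redundant change-point is governed by the correlation $r$, and two or more are governed by $\kappa_\pm$.

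**REMARK 1.** Suppose that $s^2(e)=\mathrm{Var}(e)$, as for normal, uniform and Rademacher innovations. Then $v(u)=\mathrm{Var}(U+uV)$ and $\kappa_\pm=r$. The boundary $r=1/2$ corresponds to $\rho=2-\sqrt3$.

**REMARK 2.** Theorem 1 allows any $K^{\mathrm U}=o(n)$. For independent errors, Pein and Shah (2025) require $(K^{\mathrm U}\log K^{\mathrm U})^{1/2}=o(\log\log n)$, although they allow more general signals than Assumption 1.

The proof does not locate the redundant change-points. We find the largest sum of squares that they can explain in the training noise plus $u$ times the validation noise, and differentiate at $u=0$. This use of convexity is familiar in statistical mechanics as Griffiths' lemma. For a single interval and independent variables, the maximum goes back to Erdős and Rényi (1970) and Shao (1995); see also Kabluchko and Wang (2014). We need it for $q$ cuts, uniformly in $q=o(n)$.

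### 3.2. *The least favorable innovation law.*

A guarantee that does not depend on the error law requires the largest possible value of $\kappa_+$. Put
$$
\kappa^*(\rho)=\frac{\rho(3-\rho^2)}{1+\rho^2}.
$$

**PROPOSITION 1.** *Let $e$ be nondegenerate and sub-Gaussian.*

(i) *If $\rho\le0$, then $\kappa_+\le0$. If $0<\rho<1$, then $\kappa_+\le\kappa^*(\rho)$, with strict inequality when $e$ is bounded.*

(ii) *Let $0<\rho<\sqrt2-1$ and $0<b<2\rho/(1-\rho^2)$. For large $m$, let $e$ be symmetric on $\{0,\pm b,\pm1\}$ with*
$$
\Pr(|e|=1)=\exp(-m),\qquad \Pr(|e|=b)=\exp(-mb^2). \tag{1}
$$
*Then $\kappa_\pm\to(\rho+b)/(1+\rho b)$ as $m\to\infty$. This limit tends to $\kappa^*(\rho)$ as $b\uparrow2\rho/(1-\rho^2)$.*

The equation $\kappa^*(\rho)=1/2$ is equivalent to
$$
2\rho^3+\rho^2-6\rho+1=0,
$$
which has a unique root $\rho_*=0.17341\ldots$ in $(0,1)$.

**THEOREM 2.** *Suppose that Assumption 1 holds, and fix a filter as in Assumption 2.*

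(i) *Let $K\le K^{\mathrm U}=o(n)$. If $\rho<\rho_*$, then COPSS is consistent for every innovation law allowed by Assumptions 2–3. For bounded innovations, this also holds at $\rho=\rho_*$.*

(ii) *If $\rho>\rho_*$, there is a symmetric innovation law on five points such that $\Pr(\widehat K>K)\to1$ whenever $K^{\mathrm U}\ge K+2$.*

For $K+2\le K^{\mathrm U}=o(n)$, COPSS is therefore consistent for all bounded innovation laws if and only if $\rho\le\rho_*$. In spectral terms, the condition is $f(0)/f(\pi)\le2.015\ldots$.

**REMARK 3.** The law (1) can be understood as follows. With normal innovations, the most likely way for $e+\rho e'$ to be large has $e'/e\approx\rho$. Under (1) this ratio is generally unavailable, and the best choice is either $0$ or $b$. The ratio $b$ wins when $(1+\rho b)^2>1+b^2$, which allows $b$ to exceed $2\rho$. The innovations that drive the validation half thus supply more of the training deviation than the correlation suggests.

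## 4. Two counterexamples.

### 4.1. *Tails slightly heavier than sub-Gaussian.*

Under independence, a moment condition suffices for consistency. The next result shows that no positive autoregressive coefficient is safe under such a condition.

**THEOREM 3.** *Let $g:[0,\infty)\to[1,\infty)$ tend to infinity, however slowly. There is a symmetric law, with an everywhere finite moment generating function and*
$$
\mathrm E\exp\{e^2/g(|e|)\}<\infty,
$$
*that has the following property. Suppose that Assumption 1 holds and the errors are stationary AR(1) with these innovations. For every $\phi\in(0,1)$ and every $K^{\mathrm U}\ge K+2$,*
$$
\limsup_{n\to\infty}\Pr(\widehat K>K)\ge\frac{\exp(-1)}{28}.
$$
*For $\phi=0$ and fixed $K^{\mathrm U}\ge K$, COPSS is consistent.*

Neither the law nor the lower bound depends on $\phi$. Along a subsequence of sample sizes, the data contain about $\sqrt n$ large innovations of equal magnitude. With probability bounded away from zero, two of them are adjacent. Any positive $\phi$ makes the second of these stand out in training, and the first then confirms it in validation.

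Table 1 collects the conclusions for AR(1) errors.

TABLE 1
*AR(1) errors with $0\le\phi<1$, under Assumption 1 and with fixed $K^{\mathrm U}\ge K+2$*

| Class of innovation laws | Consistent for every law if | Inconsistent for some law if |
|---|---|---|
| $s^2(e)=\mathrm{Var}(e)$ | $\phi<2-\sqrt3$ | $\phi>2-\sqrt3$ |
| Bounded | $\phi\le\rho_*$ | $\phi>\rho_*$ |
| Sub-Gaussian | $\phi<\rho_*$ | $\phi>\rho_*$ |
| Finite moment generating function | $\phi=0$ | $\phi>0$ |

### 4.2. *Nonlinear dependence.*

Without linearity, even normal marginals and zero correlations do not suffice.

**THEOREM 4.** *For every $k\ge2$, there is a strictly stationary error sequence, $m$-dependent for some finite $m$, in which any $k$ distinct terms are independent $N(0,1)$ variables, and for which $\Pr(\widehat K>K)\to1$ under Assumption 1 whenever $K^{\mathrm U}\ge K+2$.*

Hence no condition on the $k$-dimensional marginals that admits Gaussian white noise can ensure consistency, even among finitely dependent sequences. The construction uses the known fact that $k$-wise independent events can all occur with a much larger probability than independent ones; see Peled, Yadin and Yehudayoff (2011).

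## 5. Concluding remarks.

For AR(1) errors with a nonnegative coefficient, the adaptivity of COPSS extends up to $\rho_*$ over sub-Gaussian laws, and to no positive coefficient over the heavier tail classes of Theorem 3. Three limitations should be noted. First, the results concern exact least-squares segmentation and fixed signals. They do not cover binary segmentation, a growing $K$, or the localizing modification that Zou, Wang and Li (2020) suggest for correlated data. Second, the examples rely on rare events and may require very large samples, and the failure in Theorem 3 is shown only along a subsequence. Third, we have not decided the case $\rho=\rho_*$ for unbounded sub-Gaussian innovations, nor the individual laws that satisfy neither conclusion of Theorem 1.

## APPENDIX: PROOFS

We use three classical facts.

**(F1)** If $w_t$ are i.i.d. with variance $\sigma^2$ and a finite third absolute moment, and $W_t=w_1+\cdots+w_t$, then
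$$
\max_{1\le t<m}\frac{m\,(W_t-tW_m/m)^2}{t(m-t)}=\{2\sigma^2+o_p(1)\}\log\log m
$$
(Darling and Erdős (1956), Csörgő and Horváth (1997)).

**(F2)** If the $w_t$ are also centered, nondegenerate and sub-Gaussian, $\theta\ne0$, and $a=\psi_w'(\theta)$, then Cramér's theorem gives
$$
\Pr(|W_m|\ge m|a|)\ge\exp[-m\{\theta a-\psi_w(\theta)\}-o(m)].
$$

**(F3)** Let each indicator $Z_\alpha$ in a finite family be independent of the collection of those outside a neighborhood $\mathcal N_\alpha\ni\alpha$. The total variation distance between this family and independent Poisson variables with the same means is at most an absolute constant times
$$
\sum_\alpha\sum_{\beta\in\mathcal N_\alpha}\mathrm EZ_\alpha\,\mathrm EZ_\beta+\sum_\alpha\sum_{\beta\in\mathcal N_\alpha\setminus\{\alpha\}}\mathrm E(Z_\alpha Z_\beta)
$$
(Arratia, Goldstein and Gordon (1989)).

For any sequence, the superscripts $O$ and $E$ denote its odd and even halves. The change-points of $\mu^E$ form the set $\mathcal T^*=\{\tau_1,\ldots,\tau_K\}$, where $\tau_j=\lfloor\tau_j^*/2\rfloor$. We call these points, together with $0$ and $T$, the anchors. Their smallest spacing is $\lambda\ge cn$. Put
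$$
x=O-\mu^E=\varepsilon^O+\delta,\qquad y=E-\mu^E=\varepsilon^E .
$$
The vector $\delta=\mu^O-\mu^E$ has at most $K$ nonzero entries, all bounded. Define the seminorms
$$
M_q(z)=\max\{\|P_Sz\|:S\supset\mathcal T^*,\ |S\setminus\mathcal T^*|\le q\}.
$$
Then $M_q(\delta)\le\|\delta\|\le C$. For an interval $I$, write $z(I)=\sum_{t\in I}z_t$.

The first lemma removes the signal. It needs only
$$
\mathrm E|x(I)|^{10}+\mathrm E|y(I)|^{10}\le C|I|^5\quad\text{for all intervals }I. \tag{A.1}
$$
By the Minkowski and Marcinkiewicz–Zygmund inequalities, (A.1) holds under Assumption 2. It also holds for $m$-dependent errors with standard normal marginals.

**LEMMA 1.** *Suppose that Assumption 1 and (A.1) hold. Let $Q=Q_n\ge K$ satisfy $M_Q(x)+M_Q(y)=o_p(\sqrt n)$, which is automatic if $Q$ is bounded. With probability tending to one, $\mathrm{CV}(L)>\mathrm{CV}(K)$ for all $L<K$.*

*Moreover, there are sets $S_q$ and $S_q'$, determined by $O$ and $E$ respectively, each consisting of $\mathcal T^*$ and at most $q$ further points, such that uniformly in $0\le q\le Q-K$,*
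$$
\|P_{S_q}x\|^2=M_q^2(x)+O_p(1),\qquad \|P_{S_q'}y\|^2=M_q^2(y)+O_p(1), \tag{A.2}
$$
$$
\mathrm{CV}(K+q)-\mathrm{CV}(K)=G_q+G_q'+O_p(1), \tag{A.3}
$$
*where $G_q=\|P_{S_q}x\|^2-2\langle P_{S_q}x,y\rangle$ and $G_q'=\|P_{S_q'}y\|^2-2\langle P_{S_q'}y,x\rangle$.*

**PROOF.** By (A.1), $M_0(x)+M_0(y)=O_p(1)$. A union bound over all intervals gives $M_Q(x)+M_Q(y)=O_p(n^{1/5})$ for bounded $Q$. If $K=0$, the fitted sets themselves have the required properties, so assume $K\ge1$. We treat training on $O$; the other fold is identical.

Write $\widehat{\mathcal T}=\widehat{\mathcal T}^O_L$, $\widehat P=P_{\widehat{\mathcal T}}$ and $h=\widehat PO-\mu^E$. The validation error is $\|y-h\|^2$, and $h$ lies in the range of $\bar P=P_{\widehat{\mathcal T}\cup\mathcal T^*}$. Let $t_j$ be a point of $\widehat{\mathcal T}$ nearest to $\tau_j$, and let $D=\max_j|t_j-\tau_j|$, with $D=\infty$ if $L=0$. The vector $\widehat P\mu^E$ is constant on a window of half-width $\min(D,\lambda)$ around some $\tau_j$. Therefore
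$$
\|h\|^2\ge\|\mu^E-\widehat P\mu^E\|^2\ge c\min(D,\lambda). \tag{A.4}
$$
If $L<K$, then $D\ge\lambda/2$. In that case, with probability tending to one,
$$
\|y-h\|^2-\|y\|^2\ge\|h\|\{\|h\|-2M_K(y)\}\ge cn. \tag{A.5}
$$

Now let $L=K+q\le Q$. Optimality gives $\|x-h\|\le\|x\|$, so $\|h\|\le2M_Q(x)$. By (A.4), $D<\lambda/2$ for all these $L$ with probability tending to one. On this event the $t_j$ are distinct, and we put
$$
S=S_q=(\widehat{\mathcal T}\setminus\{t_1,\ldots,t_K\})\cup\mathcal T^*.
$$
(If $D\ge\lambda/2$, put $S_q=\mathcal T^*$.) Both $\Pi_1=\bar P-P_S$ and $\Pi_2=\bar P-\widehat P$ are orthogonal projections. They vanish if $D=0$.

For $I=(a,b]$, let $d_j(I)=\max(|a-\tau_j|,|b-\tau_j|)$. At most $4d$ intervals have $d_j(I)=d$. Hence (A.1) and a union bound show that
$$
R=\max_{z\in\{x,y\}}\max_{j,I}\frac{z(I)^2}{|I|\,d_j(I)^{1/2}}=O_p(1).
$$
Each of $S$ and $\widehat{\mathcal T}$ is obtained from $\widehat{\mathcal T}\cup\mathcal T^*$ by deleting at most $K$ cuts. Each deleted cut is within $D$ of some $\tau_j$, and one of its adjacent cells $I,I'$ has length at most $D$. For $z\in\{x,y\}$, the deletion reduces the squared norm of the projection by at most
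$$
2\min(|I|,|I'|)\left\{\frac{z(I)^2}{|I|^2}+\frac{z(I')^2}{|I'|^2}\right\}\le4R\sqrt{2D}.
$$
Here we used $d_j(I)\le D+|I|$ and the fact that $\sqrt{D+m}/m$ decreases in $m$. Thus $\|\Pi_iz\|^2\le CR\sqrt D$ for $i=1,2$.

Since $|S|=L$, optimality gives $\|\Pi_2O\|\le\|\Pi_1O\|=\|\Pi_1x\|$. Also $\Pi_2\mu^E=\mu^E-\widehat P\mu^E$. So (A.4) yields
$$
cD\le\|\Pi_2\mu^E\|^2\le(\|\Pi_1x\|+\|\Pi_2x\|)^2\le CR\sqrt D .
$$
It follows that $D$, $\|\Pi_2\mu^E\|$, $\|\Pi_ix\|$ and $\|\Pi_iy\|$ are $O_p(1)$, uniformly in $L$.

For every $S''\supset\mathcal T^*$, we have $\|P_{S''}O\|^2=\|\mu^E\|^2+2\langle\mu^E,x\rangle+\|P_{S''}x\|^2$. Comparing $\|\bar PO\|\ge\|\widehat PO\|$ with the set that attains $M_q(x)$ gives
$$
\|P_Sx\|^2\le M_q^2(x)\le\|\bar Px\|^2=\|P_Sx\|^2+\|\Pi_1x\|^2,
$$
which proves (A.2). Finally, $h=\widehat Px-\Pi_2\mu^E$ is an orthogonal decomposition and $\widehat P=P_S+\Pi_1-\Pi_2$. Expanding the square gives $\|y-h\|^2=\|y\|^2+G_q+O_p(1)$. Since $G_0$ and $G_0'$ are $O_p(1)$, this proves (A.3). Together with (A.5), it also proves the claim for $L<K$. □

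In the next two lemmas, $Q=o(n)$ and $\Lambda=\log(T/q)$. Thus $\Lambda\to\infty$ and $\ell_q\sim2\lfloor q/2\rfloor\Lambda$, uniformly in $2\le q\le Q$.

**LEMMA 2.** *Let $v>0$ be fixed, and suppose that $\mathrm E\exp\langle\xi,z\rangle\le\exp(v\|\xi\|^2/2)$ for all $\xi\in\mathbb R^T$. Then $M_q^2(z)\le\{v+o_p(1)\}\ell_q$ uniformly in $2\le q\le Q$.*

**PROOF.** Fix $\eta\in(0,1/2)$. For a projection $P$ of rank $m$, integrating the hypothesis over a normal vector $\xi$ in the range of $P$ gives
$$
\mathrm E\exp\{(1-\eta)\|Pz\|^2/(2v)\}\le\eta^{-m/2}.
$$
Consequently, for a family of at most $\exp(H)$ projections of rank $O(q)$,
$$
\max\|Pz\|^2\le\frac{2v}{1-\eta}\{H+O(q\sqrt\Lambda)\} \tag{A.6}
$$
outside an event of probability $\exp(-q\sqrt\Lambda)$. These probabilities sum over $q$ to $o(1)$. Counting all sets of at most $2q$ cuts gives the crude bound $M_{2q}^2(z)\le Cq\Lambda$, with $C$ free of $\eta$. To obtain the sharp constant, we round the cuts.

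*Rounding.* Fix an integer $J\ge2$, and take a set $S$ allowed in $M_q$. Within one segment between consecutive anchors, let the cuts be $s_1<\cdots<s_p$. Let the cells have lengths $n_0,\ldots,n_p$, and put $k_i=\lfloor\log_2n_i\rfloor$. Round $s_i$ down to a multiple $s_i'$ of $2^{(\min(k_{i-1},k_i)-J)_+}$, and leave the anchors fixed. Then
$$
0\le s_i-s_i'\le2^{-J}\min(n_{i-1},n_i),
$$
so the rounded cell $i$ has positive length less than $2^{k_i+2}$.

Let $\xi$ be a unit vector taking the value $\xi_i$ on cell $i$, and let $\xi'$ take the same values on the rounded cells. Summing over all segments,
$$
\|\xi-\xi'\|^2\le2^{1-J}\sum(n_{i-1}\xi_{i-1}^2+n_i\xi_i^2)\le2^{2-J}.
$$
The difference $\xi-\xi'$ has at most $2q$ jumps outside the anchors. If $\mathcal F_q$ is the family of rounded sets, then
$$
M_q(z)\le(1+2^{1-J/2})\max_{S\in\mathcal F_q}\|P_Sz\|+2^{1-J/2}M_{2q}(z). \tag{A.7}
$$

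*Counting.* There are at most $(q+1)^{K+1}$ ways to allocate the cuts to the segments. The numbers $k_i$ are at most $q+K+1$ nonnegative integers, and by concavity their sum is $O(q\Lambda)$. They can thus be chosen in $\exp\{O(q\log\Lambda)\}$ ways.

Fix these data. In each segment, let $i^*$ be the first index at which $k_i$ is largest. Specify $s_1',\ldots,s_{i^*}'$ successively from the left anchor. Given its predecessor, $s_i'$ has at most $2^{J+2+(k_{i-1}-k_i)_+}$ possible values. The sum $\sum_{i\le i^*}(k_{i-1}-k_i)_+$ is at most the sum of the first terms of the maximal strictly decreasing runs, of length two or more, in $k_0,\ldots,k_{i^*}$. These runs start at least two indices apart, and none starts after $i^*-2$. There are thus at most $\lfloor i^*/2\rfloor$ of them.

Specify the remaining cuts from the right anchor in the same way. Over all segments there are at most $q'=\lfloor q/2\rfloor$ runs, and they start at distinct cells. By concavity, their first terms sum to at most $q'\log_2(T/q')$. Hence
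$$
\log|\mathcal F_q|\le\lfloor q/2\rfloor\Lambda+O(q\log\Lambda)+O(qJ).
$$
Insert this bound in (A.6) and (A.7). Let $n\to\infty$, then $J\to\infty$ and $\eta\to0$. □

**LEMMA 3.** *Suppose that Assumptions 1–2 hold. Fix $|u|<1$, and let $z=x+uy$ or $z=y+ux$.*

(i) *$M_1^2(z)=\{\mathrm{Var}(U+uV)+o_p(1)\}\ell_1$.*

(ii) *Suppose that Assumption 3(a) holds and $u\ge0$, or that Assumption 3(b) holds. Then $M_q^2(z)=\{v(u)+o_p(1)\}\ell_q$ uniformly in $2\le q\le Q$.*

**PROOF.** We may discard $\delta$. The two choices of $z$ are handled alike, so take $z=\varepsilon^O+u\varepsilon^E$. With $a_{-1}=0$,
$$
z_t=\sum_{l\ge0}\{b_le_{2(t-l)-1}+c_le_{2(t-l)}\},\qquad b_l=a_{2l}+ua_{2l+1},\quad c_l=a_{2l-1}+ua_{2l}.
$$
Put $\alpha=\sum b_l$, $\beta=\sum c_l$ and $w_t=\alpha e_{2t-1}+\beta e_{2t}$. The $w_t$ are independent copies of $U+uV$, which is nondegenerate. Summation by parts, as in Phillips and Solo (1992), gives
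$$
z_t=w_t+Y_{t-1}-Y_t. \tag{A.8}
$$
Here $Y_t$ is stationary and linear in the innovations, with the absolutely summable coefficients $\sum_{m>l}b_m$ and $\sum_{m>l}c_m$. It has ten moments, and it is sub-Gaussian or bounded whenever $e$ is.

(i) With one extra cut, every cell has an anchor as an endpoint. Since
$$
\sum_{d\ge1}\Pr(|Y_d-Y_0|>a\sqrt d)\le Ca^{-10},
$$
we have $M_1(z-w)=O_p(1)$. Now apply (F1) to $w$ on each of the $K+1$ segments.

(ii) *Upper bound.* If $e$ is bounded, then (A.8) gives $M_q^2(z-w)\le Cq=o(\ell_q)$, and Lemma 2 applies to $w$. In the other case all $b_l$ and $c_l$ are nonnegative. Extend $\xi\in\mathbb R^T$ by zeros. Convexity of $\psi_e$ gives
$$
\begin{aligned}
\log\mathrm E\exp\langle\xi,z\rangle&=\sum_{t\in\mathbb Z}\Big\{\psi_e\Big(\sum_lb_l\xi_{t+l}\Big)+\psi_e\Big(\sum_lc_l\xi_{t+l}\Big)\Big\}\\
&\le\sum_t\{\psi_e(\alpha\xi_t)+\psi_e(\beta\xi_t)\}\le v(u)\|\xi\|^2/2 .
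\end{aligned}
$$
So Lemma 2 applies to $z$ itself.

*Lower bound.* Fix $\eta\in(0,1)$, and choose $\theta\ne0$ with $\psi_w(\theta)\ge(1-\eta)v(u)\theta^2/2$. Put $a=\psi_w'(\theta)$ and $\gamma=\theta a-\psi_w(\theta)$. Then
$$
0<\gamma\le\frac{a^2}{2(1-\eta)v(u)}.
$$
Divide the segments into disjoint blocks of length $m=\lfloor(1-\eta)\Lambda/\gamma\rfloor$. There are at least $T/(2m)$ complete blocks. Call a block $I$ successful if $|w(I)|\ge m|a|$. By (F2), for large $n$ the number of successful blocks is binomial with mean at least $q\exp(\eta\Lambda/2)/(2m)\ge q\Lambda$. It is therefore at least $3q$ outside an event of probability $\exp(-q\Lambda/8)$. These probabilities sum over $q$ to $o(1)$.

For each positive integer $j$, Markov's inequality gives
$$
\Pr\big[\#\{0\le t\le T:|Y_t|>j^{2/3}\}\ge T\exp(-j-1)\big]\le C\exp(j-cj^{4/3}).
$$
Sum this over $j\ge\lfloor\log(T/Q)\rfloor$, and use it at $j=\lfloor\Lambda\rfloor$. With probability tending to one, simultaneously for all $q$, fewer than $q$ indices have $|Y_t|>\Lambda^{2/3}$. Each index is an endpoint of at most two blocks. Hence at least $q$ blocks satisfy $|z(I)|\ge m|a|-2\Lambda^{2/3}$. Isolating $\lfloor q/2\rfloor$ of them gives
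$$
M_q^2(z)\ge\{1-o(1)\}\lfloor q/2\rfloor ma^2\ge\{(1-\eta)^2v(u)-o(1)\}\ell_q .
$$
Since $\eta$ is arbitrary, the proof is complete. □

**PROOF OF THEOREM 1.** We begin with (ii). Lemma 3 shows that Lemma 1 applies with $Q=K^{\mathrm U}$, because $Q\log(n/Q)=o(n)$. For $P=P_{S_q}$ and any $u$ allowed in Lemma 3(ii), (A.2) gives, uniformly in $q\ge2$,
$$
2u\langle Px,y\rangle\le M_q^2(x+uy)-\|Px\|^2=\{v(u)-v(0)+o_p(1)\}\ell_q .
$$
For $u>0$, this implies
$$
G_q\ge\Big\{v(0)-\frac{v(u)-v(0)}u-o_p(1)\Big\}\ell_q .
$$
For bounded innovations and $u<0$, it implies the reverse inequality. The same bounds hold for $G_q'$. Letting $u\to0$ after $n\to\infty$ and using (A.3) proves (ii).

For (i), use Lemma 1 with $Q=K+1$ and repeat the argument with Lemma 3(i). Both signs of $u$ are allowed, and $v(u)$ is replaced by $\mathrm{Var}(U)(1+2ru+u^2)$.

Consistency follows from (i) and the uniform lower bound in (ii). For overfitting it suffices to compare $L=K+1$ or $L=K+2$ with all $L\le K$, so no upper bound on $K^{\mathrm U}$ is needed. □

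**PROOF OF PROPOSITION 1.** After rescaling, and exchanging $e$ and $e'$ if necessary, we have $U=e+\rho e'$ and $V=\rho e+e'$. If $\rho=-1$, then $V=-U$ and $\kappa_\pm=-1$. Assume from now on that $|\rho|<1$.

(i) The function $N(\alpha,\beta)=s(\alpha e+\beta e')/s(e)$ is a norm on $\mathbb R^2$. Independence and $\psi_e\ge0$ give
$$
|\alpha|\le N(\alpha,\beta)\le(\alpha^2+\beta^2)^{1/2}.
$$
The number $\kappa_+$ is the right derivative of $\log N$ at $(1,\rho)$ in the direction $(\rho,1)$. Hence, for some subgradient $(a,b)$ of $N$ at $(1,\rho)$,
$$
\kappa_+=\frac{\rho a+b}{a+\rho b},\qquad a+\rho b=N(1,\rho)\ge1 .
$$
A subgradient of a norm satisfies $a\alpha+b\beta\le N(\alpha,\beta)$ for all $(\alpha,\beta)$. Taking $(\alpha,\beta)=(a,b)$, we obtain
$$
a^2+b^2\le1\le(a+\rho b)^2. \tag{A.9}
$$
In particular, $a\ge1-|\rho|>0$. For $t=b/a$, (A.9) gives $t\{(1-\rho^2)t-2\rho\}\le0$. Thus $t$ lies between $0$ and $2\rho/(1-\rho^2)$. Since $\kappa_+=(\rho+t)/(1+\rho t)$ increases in $t$, both bounds follow.

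If $e$ is bounded, then $2\psi_e(\theta)/\theta^2$ extends to a positive continuous function on $\mathbb R$ that vanishes at infinity. Evaluating at its maximizer shows that $N(1,\rho)>1$ for $\rho\ne0$. The second inequality in (A.9) is then strict, and so is the bound on $\kappa_+$.

(ii) Note that $b<2\rho/(1-\rho^2)<1$. Let $\psi_m$ be the cumulant generating function of (1), and put
$$
\Psi(\theta)=\max_{a\in\{0,b,1\}}(a|\theta|-a^2).
$$
For large $m$, $|\psi_m(m\theta)-m\Psi(\theta)|\le\log3$ for all $\theta$. For $|\theta|\le b/2$ we have $\Psi(\theta)=0$, and the inequality $\cosh t-1\le t^2\exp(|t|)/2$ gives
$$
0\le\psi_m(m\theta)\le m^2\theta^2\exp(-mb^2/2).
$$
Hence $\psi_m(m\theta)/(m\theta^2)\to\Psi(\theta)/\theta^2$ uniformly in $\theta\ne0$. It follows that
$$
2m\,s^2(\alpha e+\beta e')\to4\sup_{\theta\ne0}\frac{\Psi(\alpha\theta)+\Psi(\beta\theta)}{\theta^2}=\max\frac{(|\alpha|a+|\beta|a')^2}{a^2+a'^2},
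$$
where the maximum is over nonzero pairs $(a,a')\in\{0,b,1\}^2$.

At $(\alpha,\beta)=(1,\rho)$, the ratio exceeds one exactly when $0<a'/a<2\rho/(1-\rho^2)$. Only the pair $(1,b)$ qualifies. So, for all $u$ near zero,
$$
2m\,v(u)\to\frac{\{1+\rho b+u(\rho+b)\}^2}{1+b^2}.
$$
The functions on the left are convex and the limit is differentiable. Their one-sided derivatives at zero therefore converge to its derivative, which proves (ii). □

**PROOF OF THEOREM 2.** If $\rho\le\rho_*$, then $r<1/2$. Proposition 1(i) gives $\kappa_+<1/2$ when $\rho<\rho_*$, and also when $\rho=\rho_*$ and $e$ is bounded. If $\rho_*<\rho<\sqrt2-1$, Proposition 1(ii) supplies a fixed five-point law with $\kappa_->1/2$. If $\rho\ge\sqrt2-1$, then $r>1/2$ for every law. In each case, Theorem 1 gives the conclusion. □

**PROOF OF THEOREM 3.** *The law.* Replacing $g(t)$ by $\min\{g(t),1+\sqrt t\}$, we may assume that the stated moment bound implies an everywhere finite moment generating function. Put $T_0=2$ and $h_0=1$. Recursively, choose an integer $T_k\ge T_{k-1}^4$ so large that
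$$
h_k=k\,h_{k-1}\sqrt{\log T_k}\quad\text{satisfies}\quad g(h_k)\ge4k^2h_{k-1}^2 .
$$
Let $e$ be symmetric with $\Pr(|e|=h_k)=p_k=(14T_k)^{-1/2}$ for $k\ge1$, and put the remaining mass at zero. The moment bound holds because
$$
\sum_kp_k\exp\{h_k^2/g(h_k)\}\le\sum_kT_k^{-1/4}<\infty .
$$

If $\phi=0$, the halves are independent. Conditioning on $O$ gives $\langle P_{S_q}x,y\rangle=O_p(\|P_{S_q}x\|)$ for each fixed $q$, and similarly in the other fold. For $q\ge1$, both projected norms diverge by (A.2) and Lemma 3(i). Lemma 1 then gives consistency. This argument applies to every law with ten moments.

If $\phi>0.27$, then $r>1/2$ and Theorem 1 applies. It remains to treat $0<\phi\le0.27$. Take $T=T_k$ and $p=p_k$, and let $k\to\infty$.

*Reduction to spikes.* Put $\xi_i=h_k^{-1}e_i1\{|e_i|=h_k\}$ and $\zeta_i=\sum_{j=1}^i\phi^{i-j}\xi_j$. Call $i\in\{1,\ldots,n\}$ a spike if $\xi_i\ne0$. With probability tending to one, none of $|e_1|,\ldots,|e_n|$ exceeds $h_k$. By Hoeffding's inequality and a union bound over intervals, the innovations of size at most $h_{k-1}$ contribute $O_p(h_{k-1}\sqrt{\log T})=o_p(h_k)$ in the seminorm $M_2$. The initial term $(\phi^i\varepsilon_0)_i$ has Euclidean norm $O_p(1)$. Hence
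$$
M_2(x/h_k-\zeta^O)+M_2(y/h_k-\zeta^E)=o_p(1). \tag{A.10}
$$

Call two spikes close if their distance is at most 7. Classify close pairs by their distance, the parity of the first index, and whether their signs agree. There are 28 types, each with expected count tending to $Tp^2/2=1/28$. Apply (F3), taking pairs that share an index as neighbors. The error is $O(Tp^3)=o(1)$. Thus the following event has probability tending to $\exp(-1)/28$:

$\mathcal E$: there is exactly one close pair, it has the form $(2t_0-1,2t_0)$, and its signs agree.

By union bounds, we may also assume that no window of length $T^{1/5}$ contains three spikes, and that no spike is within $T^{1/4}$ of twice an anchor. Each sum $\zeta^O(I)$ or $\zeta^E(I)$ is a combination of the $\xi_j$ with bounded coefficients and variance $O(p|I|)$. Bernstein's inequality therefore gives
$$
\max_{|I|>T^{1/6}}\frac{|\zeta^O(I)|+|\zeta^E(I)|}{\sqrt{|I|}}=o_p(1).
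$$
It follows that the normalized sums $\zeta^O(I)/\sqrt{|I|}$ and $\zeta^E(I)/\sqrt{|I|}$ are uniformly $o_p(1)$ over intervals that have an anchor as an endpoint. With two extra cuts, at most one cell is not of this kind. By (A.2) and (A.10), that cell maximizes the absolute normalized training sum up to $o_p(1)$.

*The selected cells on $\mathcal E$.* In either half, a spike generates a pulse $\pm(1,\phi^2,\phi^4,\ldots)$ or $\phi$ times this pulse, according to its parity. An interval with $2\le|I|\le T^{1/6}$ is affected by at most two spikes, up to an error $o(1)$.

If these spikes form the close pair, their total contribution is at most $(1+\phi)/(1-\phi^2)=1/(1-\phi)$ in absolute value. Otherwise their pulses start at least four places apart. If $I$ contains both starts, then $|I|\ge5$. If it does not, the contribution is at most $(1+\phi^2)/(1-\phi^2)\le1/(1-\phi)$. In all cases, the absolute normalized sum is at most
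$$
\max\left\{\frac1{\sqrt2(1-\phi)},\frac2{\sqrt5(1-\phi^2)}\right\}+o(1)<0.97
$$
for large $k$.

For single points, $|\zeta_{2t_0-1}|=1+o(1)$ and $|\zeta_{2t_0}|=1+\phi+o(1)$, and the two signs agree. At every other spike, $|\zeta_i|\le1+\phi^8+o(1)$. At all remaining indices, $|\zeta_i|\le\phi/(1-\phi)<0.4$.

Therefore, on $\mathcal E$ and outside an event of vanishing probability, the even fold selects $\{t_0\}$, and
$$
G_2'/h_k^2=(1+\phi)^2-2(1+\phi)+o_p(1)=\phi^2-1+o_p(1).
$$
The odd fold selects a singleton $\{t\}$ for which $2t-1$ is a spike. We have $\zeta_{2t}=\phi\zeta_{2t-1}+\xi_{2t}$, where $\xi_{2t}$ is zero or has the sign of $\zeta_{2t-1}$. Hence
$$
G_2/h_k^2\le(1-2\phi)(1+\phi^8)^2+o_p(1).
$$
The two constants sum to at most $-2\phi+\phi^2+3\phi^8<-\phi$. By Lemma 1, $\Pr(\mathcal E\cap\{\widehat K\le K\})\to0$ along $n=2T_k$. □

**PROOF OF THEOREM 4.** *One block.* Let $B>k$ be an even integer, to be chosen later. Put $H_0=(-1,1)$ and $H_j=[j,j+1/B)$ for $j\ge1$. Let $\pi_j$ be the standard normal probability of $H_j$, and let $\Gamma=N(0,I_B)$.

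Define a law $\Gamma_{j,m}$ on $\mathbb R^B$ as follows. Choose $m$ coordinates uniformly at random. Draw them from $N(0,1)$ conditioned on $H_j$, and draw the others from $N(0,1)$ conditioned on $H_0$, all independently. Every $k$-dimensional marginal of $\Gamma_{j,m}$ is a polynomial in $m$ of degree at most $k$, since this is true of the probability of each selection pattern on $k$ given coordinates.

Let $\omega_0,\ldots,\omega_k$ be the Lagrange weights for which $F(B)=\sum_m\omega_mF(m)$ for all polynomials $F$ of degree at most $k$. Put $c_0=\pi_0^B/\sum_m|\omega_m|\le1$ and
$$
\nu=\Gamma+c_0\sum_{j\ge1}\pi_j^{k+1}\Big(\Gamma_{j,B}-\sum_{m=0}^k\omega_m\Gamma_{j,m}\Big).
$$
This measure has total mass one and the same $k$-dimensional marginals as $\Gamma$. For $m\le k$, we have $\pi_j^k\Gamma_{j,m}\le\pi_0^{-B}\Gamma$. Since $\sum_j\pi_j\le1$, it follows that
$$
c_0\sum_{j\ge1}\pi_j^{k+1}\Gamma_{j,B}\le\nu\le2\Gamma+\sum_{j\ge1}\pi_j\Gamma_{j,B}. \tag{A.11}
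$$
In particular, $\nu$ is a probability measure.

*The sequence.* Attach independent fair bits to the integers. Start a block at $i$ if the bits at $i,\ldots,i+B-1$ read $1,0,\ldots,0$. These blocks cannot overlap. Fill them with independent draws from $\nu$, and fill all other sites with independent $N(0,1)$ variables. The resulting sequence is strictly stationary and $2B$-dependent. Given the bits, any $k$ terms are independent standard normal variables, so the same holds unconditionally.

*The halves are close.* Let $Z$ be an alternating sum of $l$ consecutive coordinates of a block. Under $\Gamma_{j,B}$, we have $|Z|\le j+2$. By (A.11),
$$
\mathrm E_\nu\exp\{Z^2/(8l)\}\le\frac4{\sqrt3}+\sum_{j\ge1}\exp\{-j^2/2+(j+2)^2/8\}.
$$
The right-hand side is an absolute constant and $Z$ is centered. Hence $s^2(Z)$ is at most an absolute constant times $l$. Condition on the bits and take a union bound over intervals. Two extra cuts create at most four new cells, so with probability tending to one,
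$$
M_2^2(x-y)\le C_1\log n,
$$
where $C_1$ does not depend on $B$.

*Both halves contain a large bump.* Take $j=\lfloor\{\log n/(k+1)\}^{1/2}\rfloor$. By (A.11), a block has all its coordinates in $H_j$ with probability at least $n^{-1/2+o(1)}$. With probability tending to one, the first half of the first segment contains at least $cn$ blocks, and one of them has this property. Then
$$
\min\{M_2^2(x),M_2^2(y)\}\ge\{1-o(1)\}\frac{B\log n}{2(k+1)}.
$$
Choose $B>18(k+1)C_1$. By (A.2), $\|P(x-y)\|\le\|Px\|/3$ for $P=P_{S_2}$, with probability tending to one. On this event,
$$
G_2=-\|Px\|^2+2\langle Px,x-y\rangle\le-\|Px\|^2/3 .
$$
The same holds for $G_2'$. Both tend to $-\infty$ in probability, and Lemma 1 completes the proof. □
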